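# Noisy Optimization of Spheres That Are Not Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noisy sphere model, one minimizes $c+\|x-x^*\|$ from random evaluations in $[0,1]$. We determine how the cost of this task depends on the norm. For every norm on $\mathbb R^D$ and every $c\in[0,1/4]$, reaching a small precision $\epsilon$ takes $\kappa\,(c+\epsilon)/\epsilon^2$ evaluations up to powers of $\log D$, where $\kappa\in[D,D^2]$ is an explicit invariant of the norm. For norms with enough symmetries, $\kappa$ is the dimension times the Dvoretzky dimension. A single algorithm attains this cost as $\epsilon\to0$, knowing neither the norm nor $c$. It keeps its own error Gaussian, which lets it extract linear measurements from a non-smooth fitness close to the optimum.

## 1 Introduction

Rolet and Teytaud [12] showed that one algorithm optimizes the noisy fitness $c+\|x-x^*\|$ with about $1/\epsilon$ evaluations when $c=0$, and about $1/\epsilon^2$ when $c>0$. Their algorithm cuts the domain along the bisector of two points, which is a hyperplane because their norm is Euclidean. They expect the same rates for any fitness growing linearly away from its optimum, and they leave the dependence on the dimension $D$ open. Since all norms are equivalent in fixed dimension, it is in this dependence that the shape of the minimum should appear. *Which shapes are hard? Are they the same in both noise regimes? Must the algorithm know the shape?*

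We show that one invariant $\kappa$ of the norm gives the cost in both regimes, up to powers of $\log D$, and that asymptotically the norm need not be known. The round sphere has the largest possible value, $\kappa=D^2$. The operator norm on square matrices has $\kappa\asymp D^{3/2}$, and the maximum norm has $\kappa\asymp D\log D$.

The main difficulty is the case $c=0$. When $c>0$, one can evaluate far from the optimum, where the fitness is almost linear in $x^*$ and the noise is not much larger. The problem then becomes a linear regression. When $c=0$, moving $R$ times farther away multiplies the variance by $R$, and at affordable distances a norm can be far from linear.

Later work on the model of [12] studied the exponent of $\epsilon$ and the benefit of sampling far from the optimum [2,4]. The role of the dimension has mostly been studied in the worst case over convex functions. There, $\Omega(D^2/\epsilon^2)$ evaluations are necessary [13] and $\tilde O(D^3/\epsilon^2)$ suffice [6]. A recent preprint [15] improves the cubic dependence, and considers the trade-off between the norm of a Gaussian perturbation and a Gaussian width. The worst-case regret is now known to exceed $D\sqrt n$ by a power of $D$ [11]. Bounds for the whole convex class cannot go below $D^2/\epsilon^2$, so they reflect neither an easy norm nor a vanishing variance. For a different family of losses, also built from a norm, [16] bounds the regret from below in terms of the volumes and inradii of sections of the unit ball. These quantities also appear in our Lemma 2. To our knowledge, the cost of the sphere model had not been determined norm by norm.

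Several of our tools have earlier sources.

- The invariant $\kappa$ is a Gaussian-width design criterion, of the kind used for linear bandits in [7].
- Its comparison with volumes follows a strategy used for vector balancing in [3].
- Combining finite differences with several step sizes goes back to Fabian [5] for smooth functions. Applying such combinations to noise operators, in order to isolate a linear part, is the idea behind Pisier's bound on the $K$-convexity constant [10].
- Keeping the error of an iteration Gaussian is familiar from approximate message passing [1], where it is achieved by other means.
- Signed kernels are used to convert one noise law into another in [8].

Section 2 sets up the models and defines $\kappa$. Section 3 proves the lower bound. Section 4 builds races whose outcome is a linear measurement with Gaussian noise, and Section 5 turns them into an optimization algorithm. Section 6 gives examples and open questions.

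## 2 Framework

The domain $X\subset\mathbb R^D$ is a convex body. The fitness $f:X\to[0,1]$ is measurable and attains its minimum $c$ at an unknown interior point $x^*$. An evaluation at $x$ returns a fresh draw of a random variable with
$$Rand(x)\in[0,1],\qquad \mathbb E\,Rand(x)=f(x).$$
Algorithms may be randomized, and only evaluations are counted. An output $\hat x$ has *precision* $\epsilon$ if $f(\hat x)-c\le\epsilon$.

We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector, and TV for total variation distance. The letter $C$ denotes universal constants. Three models are considered.

**Scaled sphere.** $f(x)=\|x-x^*\|$ for an arbitrary norm, which absorbs the scale factor of [12].

**Scaled and translated (S-T) sphere.** $f(x)=c+\|x-x^*\|$ with $c>0$.

**Conical minimum.** $f(x)-c=\Theta(|x-x^*|)$ on $X$, and
$$f(x)=c+N(x-x^*)+o(|x-x^*|)\quad\text{as }x\to x^*.$$
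Here $N$ is a *gauge*: it is convex, positively homogeneous, and positive away from $0$. The associated norm is $\|x\|=\max(N(x),N(-x))$. This model contains the first two. It also contains every convex $f$ with $f-c=\Theta(|x-x^*|)$, with $N$ the directional derivative at $x^*$.

Let $K$ be the unit ball of $\|\cdot\|$, and $K^\circ$ that of the dual norm $\|\cdot\|_*$. Define
$$\mathcal S=\operatorname{conv}\{vv^T:v\in K^\circ\},\qquad \kappa=\min_{\Sigma\in\mathcal S,\ \Sigma\succ0}\mathbb E\|\Sigma^{-1/2}G\|^2,\qquad \omega=\sqrt\kappa .$$
The minimum exists, because $\mathcal S$ is compact and the objective tends to infinity when $\Sigma$ degenerates. Linear changes of coordinates do not affect $\kappa$. In *design coordinates*, the minimum is attained at $\Sigma=I$. There,
$$\mathbb E\|G\|^2=\kappa,\qquad |x|\le\|x\|,\qquad |v|^2=\mathbb E\langle v,G\rangle^2\le\kappa\quad(v\in K^\circ).\tag{1}$$

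**Lemma 1.** *(a) $D\le\kappa\le D^2$.*

*(b) If two norms are within a factor $t$ of each other, their invariants are within a factor $t^4$.*

*(c) If the orthogonal maps preserving the norm act irreducibly on $\mathbb R^D$, then $\kappa=D\cdot\mathbb E\|G\|^2/L^2$, where $L=\max_{|x|=1}\|x\|$.*

The ratio $\mathbb E\|G\|^2/L^2$ is the Dvoretzky dimension of the norm, in one of its usual normalizations.

**Proof.** (a) For $\Sigma\in\mathcal S$ we have $\|x\|^2\ge x^T\Sigma x$, so $\kappa\ge D$. Now choose coordinates in which the ellipsoid of least volume containing $K^\circ$ is the Euclidean unit ball. Then $\|x\|\le|x|$, and $I/D\in\mathcal S$ by John's theorem. Hence $\kappa\le D^2$.

(b) If $\Sigma$ is feasible for one norm, then $\Sigma/t^2$ is feasible for the other.

(c) Averaging a symmetric matrix $A$ under conjugation by the group gives $(\operatorname{tr}A/D)I$. Applied to $vv^T$ with $v\in K^\circ$ and $|v|=L$, this shows that $L^2I/D\in\mathcal S$, which gives one inequality. Conversely, $\ell(A)=(\mathbb E\|AG\|^2)^{1/2}$ is a norm on matrices, invariant under these conjugations. Every $\Sigma\in\mathcal S$ has trace at most $L^2$, so
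$$\ell(\Sigma^{-1/2})\ge\frac{\operatorname{tr}\Sigma^{-1/2}}{D}\,\ell(I)\ge\frac{\sqrt D}{L}\,\ell(I).\qquad\square$$

## 3 Lower Bounds

We use two classical results, both found in [10]. With $\ell$ as above, Pisier's $K$-convexity bound states that every matrix $B$ satisfies
$$(\mathbb E\|BG\|_*^2)^{1/2}\le C\log(2D)\,\sup\{\operatorname{tr}(B^TA):\ell(A)\le1\}.\tag{2}$$
Urysohn's inequality states that a convex body $Q\subset\mathbb R^m$ has at most the volume of the Euclidean ball of radius $\mathbb E\sup_{x\in Q}\langle x,G\rangle/\mathbb E|G|$.

**Lemma 2.** *There are a subspace $H$ of dimension $m\ge1$, a Euclidean norm $|\cdot|_H\ge\|\cdot\|$ on $H$, and a number*
$$1\le\rho\le Cm\log^{5/2}(2D)/\omega,$$
*such that every slice $(x+K)\cap H$ has at most the volume of a $|\cdot|_H$-ball of radius $\rho$.*

**Proof.** Work in design coordinates. The norm $\ell$ is smooth near $I$, since $\ell^2$ is an integral against a Gaussian density. Its gradient $B$ at $I$ satisfies $\operatorname{tr}B=\omega$ and $\operatorname{tr}(B^TA)\le\ell(A)$ for all $A$. Taking $A$ orthogonal shows that the nuclear norm of $B$ is at most its trace. So $B$ is symmetric positive semidefinite.

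For $v\in K^\circ$ and $t\in[0,1]$, the matrix $\Sigma_t=I+t(vv^T-I)$ lies in $\mathcal S$. Hence $\ell(\Sigma_t^{-1/2})$ has a nonnegative derivative at $t=0$, which means that $v^TBv\le\omega$.

Let $\beta_1\ge\dots\ge\beta_D$ be the eigenvalues of $B$. Their sum is $\omega$, so some $m$ satisfies $\beta:=\beta_m\ge\omega/(m(1+\log D))$. Let $H$ be the span of the first $m$ eigenvectors, and $P$ the orthogonal projection onto $H$. Then $\beta|Pv|^2\le\omega$ on $K^\circ$. It follows that
$$\|y\|\le|y|_H:=\sqrt{\omega/\beta}\,|y|\qquad(y\in H).$$

Since $P=BA$ for a matrix $A$ of operator norm $1/\beta$, Eq. 2 gives $\mathbb E\|PG\|_*\le C\log(2D)/\beta$. Each slice lies in a translate of $PK$. By Urysohn's inequality we may therefore take
$$\rho=\sqrt{\frac\omega\beta}\cdot\frac{C\log(2D)}{\beta\sqrt m},$$
which satisfies the stated upper bound. Finally $\rho\ge1$, because $K$ contains the unit ball of $|\cdot|_H$. $\square$

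**Theorem 1 (Lower bound for every sphere).** *Fix a norm, $c\in[0,1/4]$ and $\epsilon\le1/(CD)$. Let $X=K/4$, and let $Rand(x)\in\{0,1\}$ have mean $c+\|x-x^*\|$. Suppose that an algorithm, which may know the norm and $c$, uses $n$ evaluations and has precision $\epsilon$ with probability at least $3/4$ for every $x^*\in K/8$. Then*
$$n\ge\frac{\kappa}{C\log^5(2D)}\cdot\frac{c+\epsilon}{\epsilon^2}.$$

**Proof.** Take $H,m,\rho$ from Lemma 2. It suffices to prove $n\ge(m/\rho)^2(c+\epsilon)/(C\epsilon^2)$, so we may assume $n\le m^2(c+\epsilon)/\epsilon^2$. Call a point *close* if it is within distance $\epsilon$ of $x^*$.

*Step 1: bounding the variance from below.* We construct a fitness $\tilde f$ with values in $[(c+\epsilon)/2,\,3/4]$, on which the algorithm yields a list of at most $122m^2$ points containing a close point with probability at least $1/2$.

If $c\ge\epsilon$, take $\tilde f=f$ and list only the output.

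If $c<\epsilon$, then $n\epsilon\le2m^2$. Take $\tilde f(x)=c+\max(\|x-x^*\|,\epsilon)$ and $k=\lceil1/(20\epsilon)\rceil$. Couple the runs on $f$ and $\tilde f$. They can first disagree only at a close evaluation, and each such evaluation causes a disagreement with probability at most $\epsilon$. So with probability at least $3/4-(k-1)\epsilon\ge0.7$, the run on $\tilde f$ has a close output or makes at least $k$ close evaluations. List its output together with $\lceil3n/k\rceil\le121m^2$ of its evaluation points, drawn independently and uniformly. The list contains a close point with probability at least $0.7(1-e^{-3})>1/2$.

*Step 2: Fisher information.* Identify $(H,|\cdot|_H)$ with $\mathbb R^m$. Draw $x^*=\theta\in H$ from the density $\chi^2$, where $\chi(\theta)$ is proportional to $(1/8-|\theta|_H)_+^m$. Integration in polar coordinates gives
$$\int|\nabla\chi|^2=64m^2\,\frac{3m(3m-1)}{2m(2m-1)}\le192m^2 .$$
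Fix the random seed, including the sampled indices, so that the average success probability remains at least $1/2$.

Let $p_y(\theta)$ be the probability of the answers $y\in\{0,1\}^n$, and put $\psi_y=\chi\sqrt{p_y}$. These functions are Lipschitz, and $\sum_y\int\psi_y^2=1$. The trace of the Fisher information is $4\sum_y|\nabla\sqrt{p_y}|^2$. By the chain rule for Fisher information, for almost every $\theta$ it equals
$$\mathbb E\sum_{t=1}^n\frac{|\nabla_\theta\tilde f(x_t)|^2}{\tilde f(x_t)(1-\tilde f(x_t))}\le\frac{8n}{c+\epsilon},$$
since $\tilde f$ is 1-Lipschitz in $\theta$. The cross terms in $\sum_y|\nabla\psi_y|^2$ cancel because $\sum_yp_y=1$. Hence
$$\sum_y\int|\nabla\psi_y|^2\le192m^2+\frac{2n}{c+\epsilon}.\tag{3}$$

*Step 3: uncertainty principle.* Let $\mathrm{vol}_m\le(2\pi e/m)^{m/2}$ be the volume of the Euclidean unit ball. Let $A_y$ be the set of $\theta$ for which the list obtained from $y$ contains a close point. Its volume satisfies $|A_y|\le122m^2\,\mathrm{vol}_m(\rho\epsilon)^m$.

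Split $\psi_y$ into its Fourier frequencies below and above $R$. By Cauchy–Schwarz, the first part is uniformly bounded by $(\mathrm{vol}_mR^m)^{1/2}\|\psi_y\|_{L^2}$. Bounding the second part by Plancherel's identity gives
$$\|\psi_y\|_{L^2(A_y)}\le(|A_y|\,\mathrm{vol}_mR^m)^{1/2}\|\psi_y\|_{L^2}+\frac{\|\nabla\psi_y\|_{L^2}}{2\pi R}.$$
Take $R=m/(C\rho\epsilon)$ with $C$ so large that the first coefficient is at most $1/2$ for every $m$. The squares of the left-hand sides sum to the success probability, which is at least $1/2$. Minkowski's inequality and Eq. 3 now give
$$192m^2+\frac{2n}{c+\epsilon}\ge\frac{m^2}{C\rho^2\epsilon^2}.$$
Lemmas 1 and 2 imply $\rho=O(D)$. So for $\epsilon$ in the stated range, the term $192m^2$ is at most half of the right-hand side. $\square$

## 4 Hermite Expansions and Linear Races

Fix a gauge $N$, and use design coordinates for its associated norm. Set
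$$J=\lceil C_0\log(2D)\rceil,\qquad\eta=2^{-J},\qquad M=\lceil\kappa J\rceil,$$
where $C_0$ is a sufficiently large universal constant. Define
$$F(z)=\mathbb E\,N(z+G),\qquad v(z)=\tfrac12\big(\nabla F(z)-\nabla F(-z)\big).$$
The function $F$ is smooth, convex and 1-Lipschitz for $\|\cdot\|$. In particular, $v(z)\in K^\circ$.

Our races oppose two random points placed symmetrically around the current point. Their step lengths come from Chebyshev interpolation. For $1\le l\le J$, let
$$\alpha_l=\frac{(2l-1)\pi}{4J},\qquad\tau_l=\frac{\sin^2\alpha_l}{2},\qquad w_l=\frac{(-1)^{l-1}\cot\alpha_l}{J},\qquad W=\sum_l|w_l|.$$
The numbers $t_l=1-4\tau_l=\cos2\alpha_l$ are the zeros of the Chebyshev polynomial $T_J$. The numbers $w_l=T_J(1)/((1-t_l)T_J'(t_l))$ are the Lagrange weights for evaluation at $1$. Therefore
$$\sum_lw_l=1,\qquad\sum_lw_l\tau_l^k=0\quad(1\le k<J).\tag{4}$$
Also $1/(8J^2)\le\tau_l\le1/2$. Since $|w_l|\le4/(\pi(2l-1))$, we have $1\le W\le C\log(2J)$.

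Given $z$, draw $l$ with probability $|w_l|/W$ and an independent $G$, and put
$$U(z)=\frac{\operatorname{sign}(w_l)}{\tau_l}\Big(z+\sqrt{1-\tau_l^2}\;G\Big).$$
The next lemma says that the gap between $\xi+U$ and $\xi-U$ is almost exactly affine in $\xi$, *provided that $\xi$ is Gaussian*.

**Lemma 3 (Linear gap).** *Let $\|z\|=4\omega$ and $b(z)=\frac12(F(z)-F(-z))\sum_lw_l/\tau_l$. Then*
$$\frac W2\,\mathbb E\big[N(\xi+U(z))-N(\xi-U(z))\big]=b(z)+\langle v(z),\xi\rangle+R_z(\xi),$$
*where $(\mathbb E\,R_z(G)^2)^{1/2}\le4W\eta\omega$.*

**Proof.** Let $\phi(\xi)=\frac12(N(\xi+z)-N(\xi-z))$, so that $|\phi|\le4\omega$. Write $\phi=\sum_k\phi_k$ for its orthogonal Hermite expansion, with $\phi_k$ of degree $k$. Then $\phi_0=\frac12(F(z)-F(-z))$. Gaussian integration by parts gives $\phi_1(\xi)=\langle v(z),\xi\rangle$.

By the homogeneity of $N$, the symmetry of $G$, and Mehler's formula, the left-hand side in the lemma equals
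$$\sum_l\frac{w_l}{\tau_l}\,\mathbb E\,\phi\Big(\tau_l\xi+\sqrt{1-\tau_l^2}\;G\Big)=\sum_{k\ge0}\Big(\sum_lw_l\tau_l^{k-1}\Big)\phi_k(\xi)$$
in Gaussian $L^2$. The term $k=0$ is $b(z)$. By Eq. 4, the coefficient is $1$ for $k=1$ and $0$ for $2\le k\le J$. For $k>J$, it is at most $W2^{-J}$ in absolute value. The bound on $R_z$ follows by orthogonality. $\square$

Next we check that the directions $v(z)$ are almost as informative as the optimal design.

**Lemma 4 (Choice of the races).** *There are $z_1,\dots,z_M$ with $\|z_i\|=4\omega$ such that the vectors $v_i=v(z_i)$ satisfy $V:=\sum_iv_iv_i^T\succeq(M/32)I$.*

**Proof.** We have $F\ge N$ by Jensen's inequality, and $F(0)\le\omega$. For $\|z\|=4\omega$, convexity gives
$$\langle v(z),z\rangle\ge\tfrac12(F(z)+F(-z))-F(0)\ge\tfrac12\|z\|-\omega=\tfrac14\|z\|.$$
Let $\mathcal V=\{v(z):\|z\|=4\omega\}$, a compact set. Comparing support functions shows that $K^\circ\subset4\operatorname{conv}\mathcal V$. Now $I\in\mathcal S$, and $v\mapsto\langle v,y\rangle^2$ is convex for each $y$. So some distribution on $\mathcal V$ has $\mathbb E\,vv^T\succeq I/16$.

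The matrix Chernoff bound [14] concerns a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$. If the expected sum is $\succeq\mu I$, the sum is $\succeq\mu I/2$ except with probability at most $De^{-\mu/(8R)}$. Apply it to $M$ independent draws of $vv^T$, with $R=\kappa$ by Eq. 1. The failure probability is at most $De^{-J/128}<1$. $\square$

Lemma 3 can be applied repeatedly only if the measurement noise is Gaussian as well. We therefore convert counts into Gaussian variables, with an error much smaller than the central limit theorem would give.

**Lemma 5 (From Poisson to Gaussian).** *For each $\sigma>0$ there is a randomized map $Gauss_\sigma:\mathbb N\to\mathbb R$ with the following property. For every $\mu\le\sigma^2/200$, it maps a Poisson variable of mean $\mu$ to a variable whose law is within $3e^{-\sigma^2/16}$ of $\mathcal N(\mu,\sigma^2)$ in TV.*

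**Proof.** Let $\gamma$ be the standard normal density, and let $g$ be a standard normal variable. The Hermite polynomial $He_j(t)=\mathbb E(t+\mathrm ig)^j$ is positive for $t>2\sqrt j$ and satisfies $|He_j(t)|\le(|t|+\sqrt j)^j$. Put
$$k_j(u)=\gamma(u)\,\sigma^{-j}He_j(u+\sigma),\qquad\pi_j=e^{-\mu}\mu^j/j!.$$
Then $\int k_j=1$. The generating function $\sum_jHe_j(t)a^j/j!=e^{at-a^2/2}$ gives
$$\sum_j\pi_jk_j(u)=\gamma(u-\mu/\sigma).$$
On input $j$, draw $u$ from the normalized positive part of $k_j$ and return $\sigma u$. The TV error is at most $\sum_j\pi_j\int k_j^-$, where $k_j^-$ is the negative part.

If $j\le\sigma^2/16$, then $k_j(u)<0$ forces $u\le-\sigma/2$. On that half-line, $|k_j(u)|\le\gamma(u)(1+|u|/\sigma)^j$. These terms contribute at most
$$\int_{\sigma/2}^\infty\gamma(u)e^{\mu u/\sigma}\,du\le\int_{\sigma/2}^\infty\gamma(u)e^{u^2/4}\,du\le e^{-\sigma^2/16}.$$

If $j>\sigma^2/16$, then $\int|k_j|\le(1+2\sqrt j/\sigma)^j\le(6\sqrt j/\sigma)^j$, and $\pi_j\le(e\mu/j)^j$. The product is at most $(24e\mu/\sigma^2)^j\le e^{-j}$. These terms contribute at most $2e^{-\sigma^2/16}$. $\square$

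## 5 Upper Bounds for Every Norm

Our upper bounds are expressed with
$$Cost(\epsilon)=\kappa\,(\log\log8D)^2\Big(\frac c{\epsilon^2}+\frac{\log^2(2D)}{\epsilon}\Big).$$
Say that $f$ *matches $N$ at scale $r$* if every $y$ with $\|y-x^*\|\le r/\eta^2$ lies in $X$ and satisfies
$$|f(y)-c-N(y-x^*)|\le\eta\,\|y-x^*\|.\tag{5}$$
This property passes to smaller scales, and it implies $r\le1$.

Algorithm 1 receives a point within distance $r$ of the optimum. It first moves *away* from the optimum, by a Gaussian step large enough to mask the initial error. Each pass through the loop then measures the current error and subtracts it. What remains is a new Gaussian error of half the size.

To keep the steps bounded, we use $\bar U(z)$, defined like $U(z)$ but with $G$ replaced by $0$ when $\|G\|>\omega/\eta$. For $\|z\|=4\omega$, Eq. 1 gives
$$\mathbb E\|\bar U\|\le40J^2\omega,\qquad\|\bar U\|\le40J^2\omega/\eta,\qquad\mathbb E\|U-\bar U\|\le8J^2\eta\omega.\tag{6}$$

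> **Algorithm 1.** $Descent(x_0,r,h)$, where $h$ is an upper bound on $c$. All random draws are fresh. A point outside $X$ receives the value $0$ without being evaluated.
>
> 1. Set $s\leftarrow50r$ and $x\leftarrow x_0+sG$.
> 2. While $s>r/(80\omega)$:
>    - Set $q=h+82J^2\omega s$, $\ \nu=12800\,W^2q/(Ms^2)$ and $\sigma^2=200\,\nu q$.
>    - For each $i\le M$ and each sign, draw a Poisson($\nu$) number of independent points $x\pm s\bar U(z_i)$ and evaluate each once. Replace each value $y$ by a bit of mean $y$. Let $Z_i^\pm$ be $Gauss_\sigma$ of the number of ones.
>    - Set $g_i=\frac W{2\nu}(Z_i^+-Z_i^-)-s\,b(z_i)$.
>    - Set $x\leftarrow x-V^{-1}\sum_ig_iv_i+\frac s2\big(I-\frac M{32}V^{-1}\big)^{1/2}G$, and then $s\leftarrow s/2$.
> 3. Return $x$.
>
> If the total of the Poisson draws would exceed 100 times its mean for a complete run, stop and return $x_0$.

**Lemma 6.** *Suppose that $f$ matches $N$ at scale $r$, that $\|x_0-x^*\|\le r$, and that $c\le h\le3c+8r$. Then Algorithm 1 makes at most $C\cdot Cost(r)$ evaluations. With probability at least $3/4$, its output is within distance $r/8$ of $x^*$.*

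**Proof.** A pass draws on average $2M\nu\le CW^2(h/s^2+J^2\omega/s)$ points. The values of $s$ form a geometric sequence above $r/(80\omega)$, which gives the bound on the cost. Early stopping has probability at most $1/100$, so we analyze the run without it. We use the inequality
$$\mathrm{TV}\big(\mathcal N(a,t^2I),\mathcal N(0,t^2I)\big)\le|a|/(2t).\tag{7}$$

*Claim.* If $x-x^*\sim\mathcal N(0,s^2I)$ before a pass, then afterwards its law is within $3/J^2$ of $\mathcal N(0,s^2I/4)$ in TV.

Write $x=x^*+s\xi$. The event $\mathcal A=\{\|\xi\|\le J\omega\}$ fails with probability at most $1/J^2$. Condition on a value of $\xi$ in $\mathcal A$. By Eq. 6, every evaluated point is at distance at most $41J^2\omega s/\eta\le r/\eta^2$ from $x^*$, so Eq. 5 applies. The mean of this distance is at most $41J^2\omega s$. Hence
$$q_i^\pm:=\mathbb E\,f(x\pm s\bar U(z_i))\le c+82J^2\omega s\le q.$$

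By Poisson thinning, the $2M$ numbers of ones are independent Poisson variables with means $\nu q_i^\pm\le\sigma^2/200$. Since $q\ge82J^2\omega s$ and $M\le2\kappa J$, we have $\sigma^2\ge16J$. By Lemma 5, at a TV cost of at most $6Me^{-J}\le1/J^2$, we may treat the $Z_i^\pm$ as independent $\mathcal N(\nu q_i^\pm,\sigma^2)$ variables.

The $g_i$ are then independent Gaussians with variance $Ms^2/128$. Write their means as $s\langle v_i,\xi\rangle+e_i$. Lemma 3 and Eqs. 5 and 6 give
$$|e_i|\le s|R_{z_i}(\xi)|+(41+8)WJ^2\eta\omega s.$$
Averaging over $\xi$, we obtain $(\mathbb E[e_i^2\mathbf 1_{\mathcal A}])^{1/2}\le53WJ^2\eta\omega s$.

The update cancels $s\xi$ exactly. Given $\xi$, the new error is therefore Gaussian, with mean $a=-V^{-1}\sum_ie_iv_i$ and covariance
$$\frac{Ms^2}{128}V^{-1}+\frac{s^2}4\Big(I-\frac M{32}V^{-1}\Big)=\frac{s^2}4I.$$
Lemma 4 gives $|a|^2\le(32/M)\sum_ie_i^2$. By Eq. 7, replacing $a$ by $0$ costs at most
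$$\mathbb E[|a|\mathbf 1_{\mathcal A}]/s\le300WJ^2\eta\omega\le1/J^2$$
in TV. The inequalities between parameters used above hold because $\omega\le D$ and $C_0$ is large. This proves the claim.

Initially, Eqs. 1 and 7 show that $x-x^*$ is within $1/100$ of $\mathcal N(0,s^2I)$. Each pass is a Markov kernel in $x$, so TV errors add up over the passes. There are at most $\lceil\log_2(4000\omega)\rceil\le J$ passes. The final error is thus within $1/100+3/J$ of $sG$ in TV, with $s\le r/(80\omega)$. By Markov's inequality, $\|sG\|>r/8$ has probability at most $1/100$. The total failure probability is at most $3/100+3/J<1/4$. $\square$

Algorithm 2 estimates $c$ and raises the confidence by the majority rule of [9].

> **Algorithm 2.** The inputs are $N,x_0,r_0,\epsilon,\delta$. Set $T=\max(0,\lceil\log_2(r_0/\epsilon)\rceil)$. For $j=0,\dots,T-1$:
>
> 1. Set $r=2^{-j}r_0$ and $\delta'=2^{j-T}\delta$.
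> 2. Average $\lceil10\log(4/\delta')/r\rceil$ evaluations at $x_j$ to obtain $\hat f$. Set $h=2\hat f+r$.
> 3. Run $Descent(x_j,r,h)$ independently $\lceil8\log(2/\delta')\rceil$ times.
> 4. Let $x_{j+1}$ be an output lying within $r/4$ of more than half of the outputs, or $x_j$ if there is none.
>
> Return $x_T$.

**Lemma 7.** *Suppose that $f$ matches $N$ at scale $r_0$ and that $\|x_0-x^*\|\le r_0$. With probability at least $1-\delta$, Algorithm 2 returns a point within distance $\epsilon$ of $x^*$ and makes at most $C\cdot Cost(\epsilon)\log(2/\delta)$ evaluations.*

**Proof.** Assume inductively that $\|x_j-x^*\|\le r$, so that $c\le f(x_j)\le c+2r$. The variance of $Rand(x_j)$ is at most its mean. By Bernstein's inequality, $|\hat f-f(x_j)|\le(f(x_j)+r)/2$ except with probability at most $\delta'/2$. On this event, $c\le h\le3c+8r$.

By Lemma 6 and Hoeffding's inequality, more than half of the outputs are then within $r/8$ of $x^*$, except with probability at most $\delta'/2$. Each of these is eligible in step 4, and every eligible output is within $r/4$ of one of them. Hence $\|x_{j+1}-x^*\|\le r/2$.

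The failure probabilities sum to less than $\delta$. For $j=T-i$ we have $r\ge2^{i-1}\epsilon$, so that iteration costs at most $C2^{-i}Cost(\epsilon)(i+\log(2/\delta))$. Summing over $i\ge1$ concludes the proof. $\square$

**Theorem 2 (Scaled and S-T spheres with a known norm).** *Let $f(x)=c+\|x-x^*\|$ with $c\ge0$ unknown. Suppose that $x^*+\varrho K\subset X$ for a known $\varrho>0$. There is an algorithm which, with probability at least $1-\delta$, reaches precision $\epsilon$ using at most*
$$C\cdot Cost(\epsilon)\log(2/\delta)+\operatorname{poly}(D,1/\varrho,\log(2/\delta))$$
*evaluations.*

**Proof.** The fitness matches its norm at scale $r_0=\eta^2\varrho$. For any convex $f:X\to[0,1]$, the algorithm of [6, Theorem 2] evaluates points $y_1,\dots,y_n$ such that, with probability at least $1-\delta/2$,
$$\sum_t(f(y_t)-c)\le D^{3/2}\sqrt n\,\operatorname{polylog}(n,D,1/\delta).$$
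By convexity, their average $x_0$ is within $r_0$ of $x^*$ for some $n$ polynomial in $D$, $1/\varrho$ and $\log(2/\delta)$. Now apply Lemma 7 with confidence parameter $\delta/2$. $\square$

In the setting of Theorem 1 we have $\varrho=1/8$. For $\delta=1/4$ and $\epsilon\le(2D)^{-C}$, the two theorems therefore agree up to powers of $\log(2D)$, with no logarithmic loss in $\epsilon$. The tolerance in Eq. 5 also allows the shape to be learned.

**Theorem 3 (One algorithm for all conical minima).** *There is an algorithm, given only $X$, $\epsilon$ and $\delta$, with the following property. For every $f$ with a conical minimum, there is $\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$ and all $\delta\in(0,1)$, with probability at least $1-\delta$, it reaches precision $\epsilon$ using at most $C\cdot Cost(\epsilon)\log(2/\delta)$ evaluations. The constant $C$ is universal.*

**Proof.** In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$ with $f$ and $X$ fixed. Put $a=1/\log(1/\epsilon)$. Estimate $f$ within $a^2$ at every point of the grid $X\cap a^2\mathbb Z^D$, with total failure probability $\delta/2$. By Hoeffding's inequality, this takes $a^{-O(1)}\log(2/\delta)=o(1/\epsilon)\log(2/\delta)$ evaluations. Assume that all the estimates $\hat f$ are accurate.

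Let $x_0$ minimize $\hat f$. Then $f(x_0)=c+O(a^2)$, and hence $|x_0-x^*|=O(a^2)$. Define
$$\hat K=\operatorname{conv}\{(x-x_0)/a:\ x\text{ in the grid},\ \hat f(x)\le\hat f(x_0)+a\}.$$
Each selected point has $f(x)-c\le a+O(a^2)$. It is therefore within $O(a)$ of $x^*$ and satisfies $N(x-x_0)\le(1+o(1))a$. Conversely, for each fixed $t<1$, every grid point with $N(x-x_0)\le ta$ is selected once $\epsilon$ is small. The rescaled grid has mesh $a\to0$, so $\hat K$ converges to $\{N\le1\}$ in Hausdorff distance.

Thus, for small $\epsilon$, $\hat K$ is the unit ball of a gauge $\hat N$ with $\hat N/N\to1$ uniformly. (If $\hat K$ defines no gauge, the algorithm stops.) These limits are uniform over all accurate estimates. For small $\epsilon$, it follows that $f$ matches $\hat N$ at scale $a$, and that $x_0$ is within $a$ of $x^*$ in the associated norm. By Lemma 1(b), the invariant of that norm is at most $2\kappa$.

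Run Algorithm 2 with inputs $\hat N,x_0,a,\epsilon/2,\delta/2$. Lemma 7 gives the cost, and Eq. 5 gives a precision of $(1+\eta)\epsilon/2\le\epsilon$. $\square$

For a fixed sphere, this proof gives a common $\epsilon_0$ for all $x^*$ in a compact subset of the interior of $X$. So the adaptive algorithm also matches the worst-case bound of Theorem 1, up to powers of $\log(2D)$.

## 6 Discussion

The noise regime determines the exponent of $\epsilon$, and the norm determines the factor in front of it. Up to powers of $\log D$, this factor is $\kappa$ in both regimes. Table 1 lists some values, obtained from Lemma 1(c) and standard estimates of $\mathbb E\|G\|^2$.

**Table 1.** Number of evaluations necessary and sufficient for a small precision $\epsilon$ at constant confidence, up to powers of $\log D$. The last column is for fixed $c\in(0,1/4]$. Matrices have size $\sqrt D\times\sqrt D$.

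| Norm | Order of $\kappa$ | Scaled sphere | S-T sphere |
|---|---|---|---|
| $\ell_p$, $1\le p\le2$ | $D^2$ | $D^2/\epsilon$ | $cD^2/\epsilon^2$ |
| $\ell_p$, fixed $p\in(2,\infty)$ | $D^{1+2/p}$ | $D^{1+2/p}/\epsilon$ | $cD^{1+2/p}/\epsilon^2$ |
| $\ell_\infty$ | $D\log(2D)$ | $D/\epsilon$ | $cD/\epsilon^2$ |
| Operator norm | $D^{3/2}$ | $D^{3/2}/\epsilon$ | $cD^{3/2}/\epsilon^2$ |
| Nuclear norm | $D^2$ | $D^2/\epsilon$ | $cD^2/\epsilon^2$ |

Theorem 3 also shows that the rates anticipated in [12] for $f-c=\Theta(|x-x^*|)$ are attainable whenever $f$ is convex and its optimum is interior. Since $\kappa\le D^2$, no such function asymptotically costs more than the round sphere with the same $c\le1/4$, beyond powers of $\log D$.

Several questions remain open.

(i) The powers of $\log D$ in Theorems 1 and 2 do not match.

(ii) The grid in Theorem 3 makes $\epsilon_0$ extremely small in high dimension. A polynomial start-up cost for an unknown norm would be preferable.

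(iii) For gauges that are not symmetric we prove only an upper bound, and optima on the boundary of $X$ are not covered.
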